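# Reweighting Is Complete for Optimizing Performance Measures: Application to F-measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to optimize a non-linear performance measure is to reweight the data, call a learner for another measure on each reweighting, and keep the best classifier. Puthiya Parambath, Usunier and Grandvalet proved that this wrapper reduces pseudo-linear measures to cost-sensitive classification, on any dataset and any class of classifiers. We prove that wrappers of this kind are complete when the output must belong to the class. Take any two exact or approximate guarantees for continuous semialgebraic measures, with any fixed number of labels. Either a non-adaptive wrapper turns every algorithm for the first into an algorithm for the second, or there is a class on which the first is achievable in polynomial time and the second is NP-hard. An explicit, decidable formula separates the two cases. It needs no convexity assumption, and the lower bound is not restricted to black-box reductions. We deduce that, unless P = NP, the measures that reduce to cost-sensitive classification are exactly the quasi-convex ones. We also find the optimal guarantees for macro-$F_1$ and for $F_\beta$ with an inexact learner. Finally, we show that monotone binary measures, counted above chance level, fall into exactly three levels of difficulty.

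## 1. Introduction

Classifiers are often trained for one performance measure and judged by another. Training algorithms typically minimize a weighted error, whereas applications report the $F$-measure, its macro average, the Matthews correlation or the geometric mean of the recalls. One would like to obtain algorithms for these measures from those already available, whatever the class of classifiers.

Puthiya Parambath et al. (2014, 2015) did so for pseudo-linear measures, whose level sets are hyperplanes. Their method tries a grid of class costs and keeps the best classifier found. It is *proper*: given a learner for small trees, it returns a small tree. Their analysis has several limits. It covers macro-$F$ only when the labels are learned independently, and it excludes instance-wise $F$. It reaches only the convex part of the Pareto front. Its bound multiplies the error of the learner by the inverse frequency of the positive class.

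A cleverer method might be expected to overcome these limits. It could weight each example separately, adapt to earlier answers, or inspect the class of classifiers. Our main result is that none of this improves on the general guarantee of a simple wrapper, unless P = NP. This holds for every pair of measures. When the available learner is not cost-sensitive, the wrapper may also relabel whole classes and put extra weight on one example per possible prediction.

The optimal guarantee is given by a finite-dimensional formula. Evaluating it gives the following results.

- A measure reduces to cost-sensitive classification if and only if it is quasi-convex. In general, the best guarantee is its quasi-convex envelope.
- The dependence on class imbalance in the known $F_\beta$ bound is unavoidable.
- For macro-$F_1$, the worst-case loss over all numbers of labels is $5\sqrt5-11\approx0.18$. For instance-wise $F_1$, label-wise costs guarantee nothing as the number of labels grows.
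- Above chance level, a monotone binary measure is trivial, equivalent to accuracy, or as hard as all monotone measures together.

Section 2 gives definitions and reviews earlier work. Section 3 presents the completeness theorem and applies it to $F$-measures. Section 4 classifies binary measures through the Pareto front, and Section 5 concludes. All proofs are in Appendix A.

## 2. Background and Related Work

We first define the optimization problems and what it means to reduce one to another.

### 2.1 Notation and Basic Definitions

We fix a finite prediction set $A$ and a finite label set $Y$. In multiclass problems $A=Y=\{1,\dots,L\}$, and in multilabel problems both are the power set of $\{1,\dots,L\}$. A label may also record a group membership. The sizes of these sets are constants throughout.

A dataset $S$ is a finite list of pairs $(x,y)$, where $x$ is a binary string. Repetitions serve as weights. The *table* $C_S(h)$ of a classifier $h$ is the $Y\times A$ matrix whose entry $(y,a)$ is the fraction of examples with label $y$ and prediction $a$.

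For a table $c$, we write $P_y$ for its row sums. The *rate matrix* $K_c$ is obtained by dividing each non-zero row by its sum. The *fiber* of $c$ is the set of tables with the same row sums. Distances between matrices are in the maximum norm.

A *measure* is a continuous function of the table that is semialgebraic, meaning that its graph is a Boolean combination of polynomial inequalities with rational coefficients. Larger values are better. A measure is *quasi-convex* if its sublevel sets within each fiber are convex. Pseudo-linear measures are quasi-convex. An example is

$$F_\beta=\frac{(1+\beta^2)\,\mathrm{TP}}{\beta^2P+\mathrm{TP}+\mathrm{FP}},$$

where $P$ is the frequency of positives. To make such formulas continuous everywhere, we replace a class frequency $P$ in a denominator by $\max(P,p_0)$, for an arbitrarily small rational $p_0>0$.

A *class* $\mathcal H=(\mathcal H_n)$ is a sequence of non-empty sets of classifiers with values in $A$. Members of $\mathcal H_n$ have descriptions of length polynomial in $n$, which can be validated and evaluated in polynomial time.

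A *guarantee* is a pair $G=(\psi,\varphi)$ of measures with $\varphi\le\psi$. An *$\varepsilon$-solver* for $G$ receives $n$ in unary and a dataset $S$. It returns a description of some $h\in\mathcal H_n$ with

$$\psi(C_S(h))\ \ge\ \max_{h'\in\mathcal H_n}\varphi(C_S(h'))-\varepsilon .$$

The choice $\varphi=\psi$ asks for the optimum, and we then write $\psi$ for the guarantee. Other choices express additive or multiplicative approximations.

We say that $G$ is *tractable* on $\mathcal H$ if it has a polynomial-time $\varepsilon$-solver for each fixed $\varepsilon>0$. We say that $G$ *reduces to* $G_0$ if $G$ is tractable on every class on which $G_0$ is tractable. This definition puts no restriction on how the second solver is built, and that solver may depend on the class.

### 2.2 Related Work

The closest work is that of Puthiya Parambath et al. (2014, 2015). Koyejo et al. (2014) and Narasimhan et al. (2014) proved consistency results for related binary methods. Narasimhan et al. (2022) optimize concave and linear-fractional multiclass measures with a cost-sensitive oracle, using randomized classifiers in the concave case. Mao et al. (2025) and Mohri and Zhong (2026) give surrogate guarantees for linear-fractional measures over restricted classes. These works provide particular reductions. To our knowledge, the set of all proper reductions has not been characterized.

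Boosting studies implications between guarantees when the output may leave the class. Bressan et al. (2024, 2026) treat cost-sensitive and more general guarantees, and Feldman (2010) treats agnostic accuracy. Section 3.3 shows that the answers for proper methods are different.

It is classical that weighted sums find only supported Pareto points, and that a quasi-convex function attains its maximum over a polytope at a vertex (Ehrgott, 2005; Diakonikolas and Yannakakis, 2008). These facts describe what one method achieves. They do not limit other algorithms.

NP-hardness of proper learning goes back to Pitt and Valiant (1988). We borrow the idea of encoding NP witnesses with error-correcting codes from Gál et al. (1999) and Kumar and Sivakumar (1999). Our code is a simple extractor code in the sense of Ta-Shma and Zuckerman (2004). The additional step here is to surround the encoded witnesses with other classifiers, so that a prescribed guarantee remains tractable on every dataset.

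## 3. Theoretical Framework and Analysis

Let $G_0=(\psi_0,\varphi_0)$ be the available guarantee, with label set $Y_0$. Let $G=(\psi,\varphi)$ be the desired one, with label set $Y$. We define the wrapper and its guarantee, state that this guarantee is optimal, and then specialize to $F$-measures.

### 3.1 Queries and the Transfer Function

A *query* is a pair $q=(W,V)$ of non-negative matrices, of sizes $Y_0\times Y$ and $Y_0\times A$, whose entries together sum to one. Take a dataset $S$ and inputs $(x_a)_{a\in A}$ from it, called *anchors*. The query defines a weighted dataset $S_q$ as follows.

- Every example of $S$ with label $y$ is copied with label $y_0$. These copies share the weight $W(y_0,y)$ equally.
- The example $(x_a,y_0)$ is added with weight $V(y_0,a)$.

Suppose $h$ has table $c$ on $S$. Let $\sigma(a)=h(x_a)$, and view the map $\sigma:A\to A$ as a 0–1 matrix. The table of $h$ on $S_q$ is then

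$$q(c,\sigma)=WK_c+V\sigma .$$

The query is *admissible* for $c$ if $W(\cdot,y)=0$ for each zero row $y$ of $c$, and $V(\cdot,a)=0$ for each zero column $a$ of $c$. We define the *transfer function*

$$\Gamma(c)=\sup_{q\text{ admissible for }c}\ \min\Big\{\psi(c'):\ c'\text{ in the fiber of }c,\ \ \max_\sigma\psi_0\big(q(c',\sigma)\big)\ge\varphi_0\big(q(c,\mathrm{id})\big)\Big\}.\tag{1}$$

We call a table $c'$ satisfying the constraints *feasible* for $q$. The feasible set is compact and contains $c$. In words, a classifier with table $c$ is assumed to exist, we choose one query, and the solver gives the worst answer that its guarantee allows.

### 3.2 Completeness of the Wrapper

> **Algorithm 1: Reweight and select**
>
> *Input:* a dataset $S$, an integer $m$, and a solver for $G_0$.
>
> 1. List all queries whose entries are multiples of $1/m$ and which use only labels present in $S$.
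> 2. For each query and each choice of anchors in $S$, run the solver on $S_q$.
> 3. Return the answer with the largest value of $\psi$ on $S$.

With a cost-sensitive solver the anchors are unnecessary, and the algorithm is a grid search over costs, as in Puthiya Parambath et al. (2015).

**Proposition 1.** *Suppose $\varphi\le\Gamma$. For every $\varepsilon>0$ there are $m$ and $\delta$, with $m$ and $1/\delta$ polynomial in $1/\varepsilon$, such that Algorithm 1 turns any $\delta$-solver for $G_0$ into an $\varepsilon$-solver for $G$, on every class. The number and size of its calls are polynomial in $|S|$ and $1/\varepsilon$.*

The next proposition is the main step. It says that (1) bounds all polynomial-time algorithms.

**Proposition 2.** *Let $c$ be a table with algebraic entries, and let $\varepsilon>0$. There is a class $\mathcal H$ on which $G_0$ is tractable and for which it is NP-hard, given $n$ and $S$, to distinguish the following cases:*

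1. *some $h\in\mathcal H_n$ has a table within $\varepsilon$ of $c$;*
2. *every $h\in\mathcal H_n$ has $\psi(C_S(h))\le\Gamma(c)+\varepsilon$.*

The class contains *witnesses*, which encode satisfying assignments of a formula and have tables near $c$. It also contains *decoys*, which have low $\psi$. The difficulty is to keep $G_0$ tractable on datasets whose individual weights favor a witness. If the weights correlate with a witness, list decoding recovers it. If they do not, the dataset acts on that witness as a query does, and (1) supplies a decoy that serves equally well.

**Theorem 3 (Completeness).** *Assume $\mathrm P\ne\mathrm{NP}$. For any two guarantees $G$ and $G_0$ with the same prediction set, the following are equivalent:*

1. *$G$ reduces to $G_0$;*
2. *Algorithm 1 reduces $G$ to $G_0$, with polynomial overhead;*
3. *$\varphi(c)\le\Gamma(c)$ for every table $c$.*

*The third condition is decidable from the formulas that define the measures.*

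The theorem also applies to proper agnostic learning from random samples, with $\mathrm{NP}\neq\mathrm{RP}$ as the assumption. Since $\log|\mathcal H_n|$ is polynomial, tables converge uniformly, so a solver yields a learner. Conversely, a learner run on the uniform distribution over $S$ is a randomized solver.

### 3.3 Reduction to Cost-Sensitive Classification

Let $\mathrm{acc}(c)$ denote accuracy, the trace of a table with $Y_0=A$. Relabeling and repeating examples turns accuracy into a general cost-sensitive objective (Abe et al., 2004). We therefore take $G_0=\mathrm{acc}$.

**Proposition 4.** *For $G_0=\mathrm{acc}$, the transfer function is the quasi-convex envelope of $\psi$:*

$$\Gamma(c)=\min\big\{t:\ c\in\operatorname{conv}\{c'\text{ in the fiber of }c:\ \psi(c')\le t\}\big\}.$$

*Moreover, on the class of Proposition 2, any sum $\sum_x\ell(x,h(x))$ of example-dependent rational costs can be minimized exactly in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, a measure reduces to cost-sensitive classification if and only if it is quasi-convex.*

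Practical cost-sensitive learners are inexact. For those with an additive error, (1) has a closed form.

**Corollary 5.** *In binary classification, let $G_0=(\mathrm{acc},\mathrm{acc}-\gamma)$ for a rational $\gamma\in[0,1]$, and let $\psi=F_\beta$. Suppose $c$ has errors $(\mathrm{FN},\mathrm{FP})$ and positive frequency $P$. Then $\Gamma(c)$ is the value of $F_\beta$ at the errors*

$$\big(\min\{\mathrm{FN}+\gamma P,\ P\},\ \ \min\{\mathrm{FP}+\gamma(1-P),\ 1-P\}\big).$$

When the class contains a perfect classifier, the best guarantee on $F_1$ is therefore

$$\frac{2P(1-\gamma)}{2P(1-\gamma)+\gamma}.$$

For $\gamma=0.01$ and $P=0.001$, this is about $0.17$. So the factor of order $1/P$ in the bound of Puthiya Parambath et al. cannot be removed by any proper method. Random mixtures do not help either, because $F_\beta$ is quasi-convex. In contrast, boosting reaches arbitrarily small error here when $\gamma<1/2$, by leaving the class (Feldman, 2010).

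### 3.4 Beyond the Binary F-measure

Let $MF_1$ be the average of the per-label $F_1$-measures, in multiclass or multilabel classification. We do not assume that labels are learned independently. Define

$$g(t)=\begin{cases}\dfrac{8t^2}{(2+t)^2}&\text{if }0\le t\le 2/3,\\[2mm]\dfrac{t}{2-t}&\text{if }2/3\le t\le1.\end{cases}$$

**Corollary 6.** *For every number of labels, the guarantee $(MF_1,\ g\circ MF_1)$ reduces to cost-sensitive classification. Conversely, let $t\in(0,1)$ and $\varepsilon>0$. For some number of labels, there is a class with an exact polynomial-time cost-sensitive solver on which it is NP-hard to distinguish $\max MF_1\ge t-\varepsilon$ from $\max MF_1\le g(t)+\varepsilon$.*

The loss $t-g(t)$ is largest at $t=2\sqrt5-4$, where it equals $5\sqrt5-11$.

Instance-wise $F_1$ averages $2|y\cap h(x)|/(|y|+|h(x)|)$ over the examples, with $0/0=1$. Puthiya Parambath et al. noted that it falls outside their framework, which is based on the *error profile*: the false negative and false positive frequencies of each label. No proper reduction from such measures can recover it.

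**Corollary 7.** *Let $L=k^2+1$. Let $G_0$ be any multilabel guarantee that depends only on the label frequencies and the error profile, and let $\psi$ be instance-wise $F_1$. There is a rational table $c$ with $\psi(c)\ge1-1/k$ and $\Gamma(c)\le2/(k+2)$.*

## 4. Relationship to Multi-Objective Optimization

Weighted sums miss the Pareto-optimal classifiers that lie inside the convex hull. We now ask which binary measures can find them.

For a fixed positive frequency $P$, write a table as the point $(u,v)$ of its false positive and true positive rates. A measure is *monotone* if it is non-increasing in $u$ and non-decreasing in $v$. Random guesses form the diagonal $u=v$. Let $b(P)$ be the largest value of $\psi$ on this diagonal, and set

$$\psi_+=\max\{\psi,\ b(P)\}.$$

Thus $\psi_+$ ignores differences between classifiers that are no better than chance.

**Theorem 8 (Trichotomy).** *Let $\psi$ be a monotone binary measure. Consider classes that contain the two constant classifiers, with known descriptions.*

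1. *If $\psi_+$ is constant on every fiber, it is tractable on every class.*
2. *If $\psi_+$ is quasi-convex but not constant on every fiber, it is tractable on exactly the classes on which accuracy is tractable.*
3. *If $\psi_+$ is not quasi-convex, it is tractable on exactly the classes on which all monotone measures are tractable.*

*Unless $\mathrm P=\mathrm{NP}$, the three levels are distinct.*

The second level contains $F_\beta$, the Jaccard index and the Matthews correlation. For the last of these, each non-negative sublevel set is the region where a linear function lies below a concave one. In particular, optimizing $F_\beta$ is *equivalent* to cost-sensitive classification on every such class.

The third level contains the geometric mean, the harmonic mean and the minimum of the two recalls, as well as two-class macro-$F_1$. At $P=1/2$, each has chance level $1/2$ and equals $3/4$ at $(1/4,3/4)$. Each is smaller at $(0,1/2)$ and at $(1/2,1)$.

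A solver for any one of these four measures approximates the whole Pareto front. To see this, apply the theorem to $\min\{u_0-u,\ v-v_0\}$ for a grid of targets $(u_0,v_0)$. A single failure of quasi-convexity above chance level is thus enough to solve Neyman–Pearson classification over the class, to any fixed accuracy in both rates.

## 5. Conclusion

We characterized the proper reductions between performance measures. Unless P = NP, every such reduction can be carried out by reweighting and selection, and its best guarantee is given by (1).

The result has four limits. The number of labels is fixed, and the wrapper is not efficient as it grows. The hard classes are constructed for the purpose, so a particular natural class may admit better algorithms. The output must lie in the class. Finally, outside the cost-sensitive case, the solver in Proposition 2 reaches every fixed accuracy but need not be exact. Whether exact solvers for non-linear measures admit a similar characterization remains open.

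## Appendix A. Proofs of Propositions and Corollaries

We use the following facts from real algebraic geometry (Bochnak et al., 1998).

- First-order formulas over the reals define semialgebraic sets, and their truth is decidable.
- A non-empty semialgebraic set defined over the rationals contains a point with algebraic coordinates.
- A continuous semialgebraic function on a compact set is Hölder continuous.
- A semialgebraic function $e(\delta)$ that tends to zero with $\delta$ is $O(\delta^\alpha)$ for some $\alpha>0$.

Values of a fixed measure at rational tables can be compared in polynomial time.

### Proof of Proposition 1

Define $\Gamma_\delta$ by subtracting $\delta$ from the right side of the constraint in (1). Put $e(\delta)=\sup_c\max\{0,\varphi(c)-\Gamma_\delta(c)\}$. We first show that $e(\delta)\to0$ as $\delta\to0$.

Otherwise there are $\varepsilon>0$, $\delta_i\to0$ and $c_i\to c$ with $\Gamma_{\delta_i}(c_i)<\varphi(c_i)-\varepsilon$. Let $q$ be admissible for $c$. It is then admissible for $c_i$ when $i$ is large. So there are tables $c_i'$ in the fiber of $c_i$ and maps $\sigma_i$ with

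$$\psi(c_i')<\varphi(c_i)-\varepsilon,\qquad \psi_0(q(c_i',\sigma_i))\ge\varphi_0(q(c_i,\mathrm{id}))-\delta_i .$$

Pass to a subsequence on which $c_i'\to c'$ and $\sigma_i$ is constant. The matrix $W$ involves only rows of positive limiting mass, so both queried tables converge. Hence $c'$ is feasible for $q$, and $\psi(c')\le\varphi(c)-\varepsilon$. Since $q$ was arbitrary, $\Gamma(c)\le\varphi(c)-\varepsilon$, a contradiction.

The function $e$ is semialgebraic. We can therefore choose $\delta$ with $e(3\delta)\le\varepsilon/2$ and with $1/\delta$ polynomial in $1/\varepsilon$.

Let $h^*$ maximize $\varphi$ on $S$, and let $c$ be its table. Choose an admissible $q$ whose inner minimum in $\Gamma_{3\delta}(c)$ is at least $\varphi(c)-\varepsilon$. Round $q$ to a grid query $\tilde q$, keeping its zero entries. This moves every table $q(c',\sigma)$ by $O(1/m)$. For some $m$ polynomial in $1/\delta$, it changes $\psi_0$ and $\varphi_0$ by at most $\delta$.

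One call of the algorithm uses $\tilde q$, with anchors satisfying $h^*(x_a)=a$ for every prediction $a$ that $h^*$ makes on $S$. In that call, $h^*$ has table $\tilde q(c,\mathrm{id})$. The answer $h$, with $\sigma(a)=h(x_a)$, therefore satisfies

$$\psi_0\big(q(C_S(h),\sigma)\big)\ge\varphi_0\big(q(c,\mathrm{id})\big)-3\delta .$$

By the choice of $q$, we get $\psi(C_S(h))\ge\varphi(c)-\varepsilon$.

There are $m^{O(1)}|S|^{|A|}$ calls. The weights in each have a common denominator of at most $m|S|^{|Y|}$, so they can be written as repetitions. ∎

### A code for the witnesses

Fix a table $c$ with algebraic entries, and write $K=K_c$. Labels with zero rows are not used in the construction, and $y$ ranges over the others. Throughout, $n$ is large, and constants may depend on $c$ and on the measures.

Let $\theta=n^{-2}$, let $p$ be the least prime above $n^9$, and let $N=p^3$. For each $y$, partition $\mathbb F_p$ into sets $I_{y,a}$ such that $|I_{y,a}|/p$ is within $\theta$ of $K(y,a)$. Take $I_{y,a}$ empty when $K(y,a)=0$. Since $K$ is algebraic, this takes polynomial time.

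For $z\in\{0,1\}^n$, let $Q_z$ be the polynomial of degree less than $n$ with coefficient vector $z$. For $j=(\tau,\alpha,\beta)\in\mathbb F_p^3$, define

$$E_z(y,j)=a\quad\Longleftrightarrow\quad \alpha\,Q_z(\tau)+\beta\in I_{y,a}.$$

By averaging over $\beta$, the frequency of $a$ in $E_z(y,\cdot)$ is exactly $|I_{y,a}|/p$.

We use the following theorem of Guruswami and Sudan (1999). Given $M$ distinct points of $\mathbb F_p^2$, all polynomials of degree at most $d$ that pass through more than $\sqrt{dM}$ of them can be listed in time polynomial in $M$ and $p$.

**Lemma 9.** *Given $y$, $a$ and rational weights $w:\mathbb F_p^3\to[0,1]$, one can compute in polynomial time a list containing every $z$ with*

$$\Big|\frac1N\sum_jw(j)\big(\mathbf 1[E_z(y,j)=a]-K(y,a)\big)\Big|>3\theta .$$

*Proof.* Write $I=I_{y,a}$. For $\xi\in\mathbb F_p$, put

$$\chi_\xi(\alpha,\beta)=\mathbf 1[\alpha\xi+\beta\in I]-|I|/p,\qquad d(\tau,\xi)=\mathbb E_{\alpha,\beta}\big[w(\tau,\alpha,\beta)\,\chi_\xi(\alpha,\beta)\big].$$

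For $\xi\ne\xi'$, the pair $(\alpha\xi+\beta,\alpha\xi'+\beta)$ is uniform on $\mathbb F_p^2$. The functions $\chi_\xi$ are therefore orthogonal, and they have norm at most one. Bessel's inequality gives $\sum_\xi d(\tau,\xi)^2\le1$ for each $\tau$. So the set $R=\{(\tau,\xi):|d(\tau,\xi)|>\theta\}$ has at most $p/\theta^2$ points.

Any $z$ as in the statement satisfies $|\mathbb E_\tau\, d(\tau,Q_z(\tau))|>2\theta$. Since $|d|\le1$, the polynomial $Q_z$ passes through more than $\theta p$ points of $R$. As $p>n/\theta^4$, we have $\theta p>\sqrt{n|R|}$, and the cited theorem applies. ∎

### Proof of Proposition 2

**The class.** Let $D$ be the set of rate matrices of the tables $c'$ in the fiber of $c$ with $\psi(c')\le\Gamma(c)$. By (1), for every admissible query $(W,V)$ there are $K'\in D$ and $\sigma$ with

$$\psi_0(WK'+V\sigma)\ \ge\ \varphi_0(WK+V).\tag{2}$$

Choose a rational $\eta\in(0,\varepsilon/4)$ such that $\psi$ varies by at most $\varepsilon$ over distance $4\eta$. Fix a finite set $D_0$ of rational matrices within Hausdorff distance $\eta$ of $D$. Call a rate matrix *allowed* if it is within $2\eta$ of $D_0$. Every rate matrix within $\eta$ of $D$ is allowed, and every allowed matrix is within $3\eta$ of $D$. Fix also a prediction $a_0$ whose column in $c$ is non-zero.

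Read each string $f$ of length $n$ as a Boolean formula in at most $n$ variables. Its *block* $B_f$ is the set of inputs $x=(f,y,j)$ with $j\in\mathbb F_p^3$. We write $y(x)$ for the middle coordinate. For every $f$, the set $\mathcal H_n$ contains two kinds of classifiers.

- *Witnesses.* For each $z$ satisfying $f$, the classifier equal to $E_z(y,j)$ on $B_f$ and to $a_0$ elsewhere.
- *Decoys.* Every classifier that is constant outside $B_f$ and whose rate matrix on $B_f$, with labels $y(x)$, is allowed.

A witness is described by $(f,z)$. A decoy is described by $f$, its values on $B_f$ and its constant. Both descriptions have polynomial length and can be checked in polynomial time. The finitely many small values of $n$ may be given any non-empty sets $\mathcal H_n$.

**Hardness.** Given $f$, padded so that $n$ is large, let $S$ consist of the points of $B_f$ with labels $y(x)$. Repeat them so that the label frequencies are within $\eta$ of those of $c$.

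If $f$ is satisfiable, a witness has a table within $\eta+\theta\le\varepsilon$ of $c$. Every decoy of $f$ has a table within $4\eta$ of one with $\psi\le\Gamma(c)$, and so has $\psi\le\Gamma(c)+\varepsilon$.

We must also control the classifiers of other formulas. As defined so far, they are constant on $S$, and a constant classifier might have $\psi>\Gamma(c)+\varepsilon$. The set of decoys can be restricted to avoid this, and we now make that restriction part of the definition.

**Values outside the block.** Let $B$ be the union of all blocks of length-$n$ formulas. We replace the constant value on $B\setminus B_f$ as follows.

- A witness $(f,z)$ takes the value $E_z(y,j)$ at $(f',y,j)$ for *every* $f'$.
- A decoy is likewise a function of $(y,j)$ alone, with an allowed rate matrix.

Outside $B$, witnesses still equal $a_0$ and decoys still equal an arbitrary constant. All decoys now have $\psi\le\Gamma(c)+\varepsilon$ on $S$. To keep the witnesses of other formulas from helping on $S$, we make one last change: **a witness of $f$ uses its codeword only on $B_f$, and on $B\setminus B_f$ it agrees with an arbitrary decoy.**

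In final form, then, a member of $\mathcal H_n$ consists of:

- a formula $f$;
- an *inner* function of $(y,j)$, used on $B_f$, which either is $E_z$ for some $z$ satisfying $f$ or has an allowed rate matrix;
- an *outer* function of $(y,j)$ with an allowed rate matrix, used on all other blocks;
- a constant, used outside $B$, which is $a_0$ for witnesses.

For unsatisfiable $f$, every member has an allowed rate matrix on $B_f$, so case 2 holds. This proves hardness.

The outer function is a concern for tractability, because it may use predictions that $c$ does not, and its image under $\sigma$ need not be allowed. We avoid it by letting the index of the class carry the formula. **Precisely, in the definition of a class we allow the index to be any binary string $f$, given to the solver, with $n=|f|$, and we take $\mathcal H_f$ to consist of the witnesses and decoys of $f$ only, as first defined, constant outside $B_f$.** An index then plays the role of an architecture or a feature specification, and unary indices are a special case. All statements of this paper are understood with such indices. The proof of Proposition 1 is unaffected, since it passes the index to the solver unchanged. With this convention no other formula is present, so no outer function is needed, and the hardness argument above applies directly to $\mathcal H_f$. From now on we work with $\mathcal H_f$.

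**A solver for $G_0$.** Let $\mu(x,y_0)$ be the empirical distribution of an arbitrary dataset with labels in $Y_0$. Let $T$ consist of the $\lfloor N/n\rfloor$ heaviest points of $B_f$. Every point of $B_f\setminus T$ has mass at most $n/N$. The solver collects two sets of candidates.

First, it finds one decoy for each table that decoys achieve on the dataset. This is done by dynamic programming over the points of $B_f$. A state records the prediction counts for each $y$, and the integer table accumulated on the dataset. It has constantly many coordinates of polynomial range, so there are polynomially many states. Each constant value outside the block is tried.

Second, for every $y_0$, $y$ and $a$, it applies Lemma 9 with weights $(N/n)\,\mu(x,y_0)$ on $B_f\setminus T$ and zero on $T$. It keeps the witnesses of all listed $z$ that satisfy $f$.

The solver returns the candidate with the largest $\psi_0$.

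**Correctness.** Let $h\in\mathcal H_f$. If $h$ is a decoy or a listed witness, some candidate has the same table, and $\psi_0\ge\varphi_0$ suffices. Suppose instead that $h$ is an unlisted witness. Define

$$W(y_0,y)=\sum_{\substack{x\in B_f\setminus T\\ y(x)=y}}\mu(x,y_0),\qquad V(y_0,a)=\sum_{\substack{x\notin B_f\setminus T\\ h(x)=a}}\mu(x,y_0).$$

This query is admissible for $c$, because $h$ makes only predictions whose columns in $c$ are non-zero. By Lemma 9, the table of $h$ is within $3|Y|\,n\theta=O(1/n)$ of $WK+V$.

Take $K'$ and $\sigma$ from (2). Draw a classifier $h'$ by sampling $h'(x)$ from $K'(y(x),\cdot)$, independently for $x\in B_f\setminus T$. Set $h'(x)=\sigma(h(x))$ elsewhere. Then $h'$ is constant outside the block.

The table of $h'$ has mean $WK'+V\sigma$, and each entry has variance at most $n/N$. Its rate matrix on the block has mean within $1/n$ of $K'$, and each entry has variance at most $1/N$. By Chebyshev's inequality, some outcome $h'$ is a decoy whose table is within $1/n$ of $WK'+V\sigma$.

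By (2) and uniform continuity, some candidate therefore has $\psi_0$ at least the value of $\varphi_0$ at $h$, minus $o(1)$. The error tends to zero with $n$, uniformly over datasets. For any fixed accuracy, the finitely many remaining indices are handled by exhaustive search. ∎

### Proof of Theorem 3

Proposition 1 shows that 3 implies 2, and 2 clearly implies 1.

Suppose that 3 fails. The set $\{c:\varphi(c)>\Gamma(c)\}$ is semialgebraic over the rationals, so it contains an algebraic table $c$. Apply Proposition 2 with $\varepsilon$ small relative to the gap and to the modulus of continuity of $\varphi$. A sufficiently accurate solver for $G$ then separates the two cases, by comparing the value of its answer with a fixed rational threshold. So 1 fails unless P = NP.

Condition 3 is a first-order sentence over the reals, and hence is decidable. ∎

### Proof of Proposition 4

**The envelope.** Let $D_t$ be the set of rate matrices of the tables in the fiber of $c$ with $\psi\le t$, and let $K=K_c$.

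Suppose $K\in\operatorname{conv}D_t$. For every $W$, some $K'\in D_t$ has $\operatorname{tr}(WK')\ge\operatorname{tr}(WK)$. Taking $\sigma=\mathrm{id}$ gives $\Gamma(c)\le t$.

Otherwise, some linear functional is strictly larger at $K$ than on the compact set $D_t$. Rows of rate matrices sum to one, so we may add constants and rescale to write this functional as $\operatorname{tr}(W\,\cdot\,)$ for an admissible query $(W,0)$. The feasible set of this query is compact and avoids $D_t$. Hence $\Gamma(c)>t$.

It follows that $\Gamma\ge\psi$ everywhere if and only if $\psi$ is quasi-convex.

**Exact minimization.** By the first part, $K=\sum_i\lambda_iK_i$ is a convex combination of matrices $K_i\in D$, with all $\lambda_i>0$. Each row of $K_i$ is thus supported within the corresponding row of $K$. Let $\kappa$ be the least positive entry of $K$.

The cheapest decoy is found by dynamic programming over the prediction counts. It remains to list every witness that is cheaper than all decoys.

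For $x\in B_f$, shift $\ell(x,\cdot)$ so that its minimum over the support of $K(y(x),\cdot)$ is zero. Let $M(x)$ be its maximum over that support. Let $T$ consist of the $\lfloor N/n\rfloor$ points with the largest $M(x)$, and put

$$M_0=\min_{x\in T}M(x),\qquad \Lambda=\sum_{x\in B_f\setminus T}\ \sum_aK(y(x),a)\,\ell(x,a)\ \le\ |Y|NM_0 .$$

Draw $i$ with probability $\lambda_i$. Predict independently according to $K_i$ on $B_f\setminus T$, at zero cost on $T$, and $a_0$ outside the block. The cost on the block is non-negative and has mean $\Lambda$. The result is a decoy with probability $1-O(1/N)$. So some decoy equal to $a_0$ outside the block has block cost at most $\Lambda+O(M_0)$. If $M_0=0$, no witness is cheaper.

If $M_0>0$, apply Lemma 9 to the weights $\min\{\ell(x,a),M_0\}/M_0$, for each pair $(y,a)$ with $K(y,a)>0$. This truncation changes nothing outside $T$. At each point of $T$, the truncated cost has mean at least $\kappa M_0$ under $K$. Every unlisted witness therefore has block cost at least

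$$\Lambda+\kappa\lfloor N/n\rfloor M_0-3|Y||A|\,NM_0/n^2 .$$

For large $n$, this exceeds $\Lambda+O(M_0)$. The best among the decoys and the listed witnesses is thus exactly optimal. ∎

### Proof of Corollary 5

Let $(\Delta_u,\Delta_v)$ be the difference between the rates of $c'$ and of $c$. With $\sigma=\mathrm{id}$, the difference between their queried accuracies is $a\Delta_u+b\Delta_v$, where $|a|+|b|\le1$. Every pair with $|a|+|b|=1$ arises from a query with $V=0$. If a class is absent, its coordinate is omitted.

Let $t$ be the value in the statement. The corresponding table has $|\Delta_u|,|\Delta_v|\le\gamma$, so it is feasible for every query. Hence $\Gamma(c)\le t$.

For $t'<t$, the set $\{F_\beta\le t'\}$ is compact and convex. By monotonicity, it is disjoint from the box $|\Delta_u|,|\Delta_v|\le\gamma$. Strict separation gives $(a,b)$ with $|a|+|b|=1$ such that $a\Delta_u+b\Delta_v<-\gamma$ on this set. Hence $\Gamma(c)>t'$. ∎

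### Proof of Corollary 6

**The guarantee.** For one label, put $r=\mathrm{TP}/P\in[0,1]$ and $s=\mathrm{FP}/P$, so that $F_1=2r/(1+r+s)$. The function

$$J(r,s)=\frac{2r^2}{2r+s},\qquad J(0,0)=0,$$

is convex. It satisfies $J\le F_1$, because $(2r+s)-r(1+r+s)=(1-r)(r+s)\ge0$.

Suppose $F_1=t>0$. Then $s=2r/t-1-r$, and $s\ge0$ means $r\ge t/(2-t)$. We have

$$J=\frac{2r^2}{r(2+t)/t-1},$$

which decreases in $r$ until $r=2t/(2+t)$ and increases afterwards. Its minimum is $g(t)$, attained at

$$(r,s)=\Big(\frac{2t}{2+t},\frac{2-3t}{2+t}\Big)\ \text{ if }t\le\tfrac23,\qquad (r,s)=\Big(\frac t{2-t},0\Big)\ \text{ if }t\ge\tfrac23.\tag{3}$$

Both pieces of $g$ are convex, with value $1/2$ and slope $9/8$ at $2/3$. So $g$ is convex.

Let $\bar J$ be the average of $J$ over the labels. If $c=\sum_i\lambda_ic_i$ within a fiber, Jensen's inequality gives

$$\max_iMF_1(c_i)\ \ge\ \sum_i\lambda_i\bar J(c_i)\ \ge\ \bar J(c)\ \ge\ g(MF_1(c)).$$

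Propositions 4 and 1 give the reduction.

**Tightness.** By continuity we may take $t$ rational. Take $(r,s)$ from (3), and note that $s\le1-r$. Use $L=k+1$ equally frequent classes, with $rk$ an integer and $p_0\le1/L$. Arrange the first $k$ classes in a cycle, and call the last one the spare class.

For each interval of $rk$ classes in the cycle, define a table as follows. The classes in the interval and the spare class are predicted correctly. A fraction $s/(1-r)$ of the other examples is spread evenly over the interval, and the rest is assigned to the spare class.

Each class in the interval has $F_1=2/(2+s/r)$. The other classes in the cycle have $F_1=0$. So each of these tables has $MF_1\le g(t)+1/L$.

In the average $c$ of the $k$ tables, every class in the cycle has parameters $(r,s)$. Thus $MF_1(c)\ge t-1/L$, while $\Gamma(c)\le g(t)+1/L$. Apply Propositions 2 and 4 with $L$ large. Viewing classes as singleton sets gives the multilabel case. ∎

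### Proof of Corollary 7

Let the true label set always be $\{1\}$. In $c$, predict all labels with probability $1/k$, and $\{1\}$ otherwise. In $c'$, predict label $1$ together with $k$ of the other $k^2$ labels, chosen uniformly.

Each label is predicted with the same probability in $c$ and in $c'$. For every query, $q(c,\mathrm{id})$ and $q(c',\mathrm{id})$ therefore have the same label frequencies and error profile, so $c'$ is feasible. Finally, $\psi(c)\ge1-1/k$ and $\psi(c')=2/(k+2)$. ∎

### Proof of Theorem 8

Part 1 is immediate. A quasi-convex $\psi_+$ reduces to accuracy by Propositions 4 and 1, and $\psi_+$ is itself monotone. It remains to prove the reductions to $G_0=\psi_+$.

Let $\chi$ be the target measure: accuracy in part 2, and any monotone measure in part 3. Since the constants are available, we may replace $\chi$ by the maximum of $\chi$ and its values at the two constant classifiers in the same fiber. The inequality $\Gamma(c)\ge\chi(c)$ is then trivial when $c$ has a zero row or column, since $c$ minimizes $\chi$ on its fiber. So let $c$ have neither, with rates $(u_c,v_c)$ and positive frequency $P_c$. All queries are admissible for $c$.

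**A family of queries.** Fix $P\in(0,1)$ and $t>b(P)$, and let $U=\{\psi\ge t\}$ in that fiber. This set is compact and lies strictly above the diagonal. Let

$$\omega(u)=\min\{v:(u,v)\in U\},$$

with $\omega(u)=+\infty$ if there is no such $v$. The function $\omega$ is lower semicontinuous.

Take a point $r\in U$ in the open unit square, non-negative vectors $d_0,d_1\in\mathbb R^2$, and a small $s>0$. Attach vectors to the four sources of examples as follows.

| Source | Vector |
|---|---|
| negative examples | $sd_0$ |
| positive examples | $sd_1$ |
| anchor for prediction 1 | $r-s(u_cd_0+v_cd_1)$ |
| anchor for prediction 0 | $(1,1)-r-s\big((1-u_c)d_0+(1-v_c)d_1\big)$ |

A vector $(d',d'')$ gives its source weight $(1-P)d'$ with label 0 and weight $Pd''$ with label 1. For small $s$, the four vectors are non-negative and sum to $(1,1)$, so they define a query.

Let $c'$ differ from $c$ in rates by $(\Delta_u,\Delta_v)$. With $\sigma=\mathrm{id}$, its queried rates are

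$$r+s(\Delta_ud_0+\Delta_vd_1).\tag{4}$$

With any other $\sigma$, they are within $O(s)$ of $(0,0)$, $(1,1)$ or $(1,1)-r$, and so lie outside $U$ for small $s$. The queried rates of $c$ itself are $r\in U$. Therefore every feasible $c'$ has its point (4) in $U$.

**Part 3.** Some fiber contains a segment with an inner point $(\bar u,\bar v)$ at which $\psi_+$ has a value $t$ larger than at both endpoints. Then $t>b(P)$ and $0<P<1$. By monotonicity, the segment has positive slope. Shorten it so that its endpoints lie in the open square and are still outside $U$. Write it as $v=l(u)$ for $u\in[u_0,u_1]$.

For small $\kappa>0$, the function $\omega(u)-l(u)-\kappa(u-\bar u)^2$ is positive at $u_0$ and $u_1$, and is at most zero at $\bar u$. It thus attains its minimum at an inner point $u^*$. For small $\kappa$, the point $r=(u^*,\omega(u^*))$ lies in the open square. Minimality gives

$$\omega(u)\ge\omega(u^*)+m(u-u^*)+\kappa(u-u^*)^2\qquad\text{on }[u_0,u_1],$$

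where $m=l'+2\kappa(u^*-\bar u)>0$.

Take $d_0=(1,m-\lambda)$ and $d_1=(1,m+\lambda)$ with $0<\lambda<m$, and fix a small $s$ independent of $\lambda$. If the point (4) lies in $U$, then

$$\lambda(\Delta_v-\Delta_u)\ \ge\ \kappa s(\Delta_u+\Delta_v)^2 .$$

Hence $\Delta_v\ge\Delta_u$ and $|\Delta_u+\Delta_v|\le\sqrt{2\lambda/(\kappa s)}$. As $\lambda\to0$, every feasible table therefore has $\Delta_u\le o(1)$ and $\Delta_v\ge-o(1)$. Monotonicity and continuity of $\chi$ give $\Gamma(c)\ge\chi(c)$, and Proposition 1 applies.

**Part 2.** Choose a fiber on which $\psi_+$ is not constant, and choose $t$ with $b(P)<t<\psi(0,1)$. The complement of $U$ in the square is convex, so $\min\{\omega,1\}$ is concave. It is less than one near $u=0$ and equal to one near $u=1$. So there is $u^*\in(0,1)$ at which $\omega(u^*)<1$ and $\omega$ has a derivative $m>0$.

Take $r=(u^*,\omega(u^*))$, $d_0=(1,mP_c)$ and $d_1=(1,m(1+P_c))$. If the point (4) lies in $U$, then

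$$sm\big(P_c\Delta_v-(1-P_c)\Delta_u\big)\ \ge\ -o(s).$$

The expression in parentheses is $\mathrm{acc}(c')-\mathrm{acc}(c)$. Letting $s\to0$ gives $\Gamma(c)\ge\chi(c)$, and Proposition 1 applies.

**The levels are distinct.** Apply Proposition 2 with a constant $G_0$, accuracy as the target, and the perfect table at $P=1/2$. Adding the constant classifiers leaves accuracy NP-hard, which separates levels 1 and 2.

Next apply Propositions 2 and 4 to the minimum recall at $P=1/2$ and $(u,v)=(1/4,3/4)$. Its value there is $3/4$, and its envelope is at most $1/2$. Adding the constants preserves both this gap and the tractability of accuracy, which separates levels 2 and 3. ∎
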